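\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\tb}{\boldsymbol{\theta}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Distributed Contextual Linear Bandits with $\Theta(dN\log N)$ Bits\\
and an Unknown Context Distribution}
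\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits $N$ agents must exchange to solve a $d$-dimensional
linear bandit with stochastic contexts, over $T$ rounds, at the centralized regret
rate $\Ot(\sqrt{dNT})$. Amani, Lattimore, Gy\"orgy and Yang proved that $\Omega(dN)$
bits are necessary. They also proved that $\Oc(dN\log(dNT)\log\log(NT))$ bits
suffice when the context distribution is known and $T\ge\tilde\Omega(d^{22})$. We
improve both bounds until they meet. First, a budget of $b$ bits per agent and
dimension can reduce the regret of isolated agents by a factor of at most
$2^{\Oc(b)}$, so the centralized rate requires $\Omega(dN\log N)$ bits. Second, we
give an algorithm, DisRef, that sends $\Oc(dN\log N)$ bits whatever the horizon.
Its regret is $\Ot(\sqrt{dNT}+dN)$ with \emph{no knowledge of the context
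distribution}, and $\Ot(\sqrt{dNT}+N)$ when the distribution is known. The optimal
communication cost is therefore $\Theta(dN\log N)$ whenever $T\ge d\max\{d,N\}$ and
$N$ dominates the logarithmic factors in the regret.
\end{abstract}

\section{INTRODUCTION}

A contextual bandit learner sees a set of candidate actions, picks one, and observes
the reward of that action only. When $N$ such learners face the same environment,
pooling their observations lowers the regret of each by a factor of about $\sqrt N$.
Pooling has a price in communication, and it is natural to ask how small that price
can be.

For linear rewards and stochastic contexts, the best answer we know of is due to
\citet{amani}. It leaves two questions open. The first concerns the context
distribution. Their algorithm avoids sending $d\times d$ Gram matrices because each
agent computes the expected Gram matrix from the distribution. Is a cost linear in
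$d$ possible when nobody knows the distribution? The second concerns the true order
of the cost. Their upper bound grows with the horizon, while their lower bound does
not. Which of the two is right?

In this paper we show that knowledge of the distribution is unnecessary, and that
neither bound is tight. Each agent must receive $\Theta(d)$ bits for every halving
of its regret, and this many bits are enough.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$,
$\|\x\|_{\V}=(\x^\top\V\x)^{1/2}$, $\Ball$ for the Euclidean unit ball of
$\mathbb R^d$, and $\mathbf e_j$ for the standard basis vectors. A \emph{body} is a
compact, convex, origin-symmetric set with nonempty interior. Logarithms are natural
unless a base is shown, but entropy $H$ and mutual information $I$ are in bits. The
symbol $\Oc$ hides absolute constants, and $\Ot$ also hides powers of
\[
L:=\lceil 4\log(dKNT)\rceil .
\]

\subsection{Problem formulation}

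Let $d,K,N,T\ge2$. In round $t\in[T]$, agent $i\in[N]$ observes a decision set
$\Xc_t^i$ of $K$ vectors in $\mathbb R^d$. All decision sets are independent with a
common law $\Dc$. The agent chooses $\x_t^i\in\Xc_t^i$ and receives a reward $y_t^i$.
Given the decision set and the action, the reward is drawn independently of
everything else from a fixed law with mean $\ip{\tb_*,\x_t^i}$, where $\tb_*$ is
unknown.

\begin{assumption}\label{ass}
The vector $\tb_*$ and all feature vectors lie in $\Ball$, and $|y_t^i|\le1$.
\end{assumption}

This is Assumption 1 of \citet{amani} without the requirement that $\Dc$ be known.
We impose no eigenvalue or margin condition on $\Dc$.

Between rounds, the agents may exchange bits with a server. The
\emph{communication cost} is the total number of bits on all links in both
directions, so a broadcast is charged once per recipient. Silence is not a free
signal: whether an agent reads a further bit at a given moment is determined by what
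it has observed so far. Some such convention is needed to count bits, since the
arrival time of one bit could otherwise encode $\log_2T$ bits. Our algorithm uses a
fixed schedule and fixed message lengths.

\paragraph{Goal.} The regret of the network is
\[
R_T=\E\Big[\sum_{t=1}^T\sum_{i=1}^N\max_{\x\in\Xc_t^i}\ip{\tb_*,\x-\x_t^i}\Big].
\]
We seek the least communication cost compatible with $R_T=\Ot(\sqrt{dNT})$, the
minimax rate of one learner that makes all $NT$ decisions.

\subsection{Contributions}

Table~\ref{tab} compares our results with the previous ones for this problem.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{1.5cm}|p{3.5cm}|p{4.5cm}|p{4.7cm}|}
\hline
$\Dc$ & Result & Regret & Communication cost (bits)\\\hline
Known & DisBE-LUCB \citep{amani}, $T\ge\tilde\Omega(d^{22})$ &
$\Oc(L\sqrt{dNT\log d}\,\log\log(NT))$ & $\Oc(dN\log(dNT)\log\log(NT))$\\\hline
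Known & Theorem~\ref{thm:up}, $q=2$ & $\Oc(\sqrt{dNTL}+N)$ &
$\Oc((d+\log\log(NT))N\log N)$\\
Known & Theorem~\ref{thm:up}, $q=q_*$ & $\Ot(\sqrt{dNT}+N)$ & $\Oc(dN\log N)$\\\hline
Unknown & Theorem~\ref{thm:up}, $q=2$ & $\Oc(L\sqrt{dNT}+dNL^{7/2})$ &
$\Oc((d+\log\log(NT))N\log N)$\\
Unknown & Theorem~\ref{thm:up}, $q=q_*$ & $\Ot(\sqrt{dNT}+dN)$ &
$\Oc(dN\log N)$\\\hline\hline
Either & Lower bound of \citet{amani} & $\Ot(\sqrt{dNT})$ & $\Omega(dN)$\\
Either & Corollary~\ref{cor} & $\Ot(\sqrt{dNT})$ & $\Omega(dN\log N)$\\\hline
\end{tabular}
\caption{Here $q$ is the growth factor of the batches and
$q_*=\lceil(\log(NT))^{1/d}\rceil$. The confidence parameter of DisBE-LUCB is set
to $1/(NT)$. See Corollary~\ref{cor} for the parameter range of the last row.}
\label{tab}
\end{table}

\paragraph{A lower bound for every budget.} With $b(d-1)N$ bits, the regret is
$\Omega(4^{-b}N\sqrt{dT})$ (Section~\ref{sec:low}). The earlier lower bound covers
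only budgets below $dN/64$.

\paragraph{Exploration without the context distribution.} Agents that share only a
parameter vector can explore separately and then average their ridge estimates. We
show that the average is accurate at the centralized rate, up to a lower-order term,
although no agent learns the Gram matrix of another (Lemma~\ref{lem:explore}).

\paragraph{A matching, horizon-free communication cost.} We measure estimation error
in a norm that controls regret. Every agent can approximate this norm within a
constant factor from its own contexts (Lemma~\ref{lem:body}). This agreement is
enough to halve an agent's error with about $d$ bits (Lemma~\ref{lem:code}). The
resulting algorithm uses no shared randomness.

\section{RELATED WORK}

\paragraph{Distributed contextual linear bandits.} The closest work is
\citet{amani}. They also allow an estimated distribution, provided that each agent
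has the expected Gram matrix of a batch of length $n$ to relative error
$\Ot(1/\sqrt{Nn})$. This is more accuracy than $n$ local contexts give in general.
Algorithms for adversarial contexts \citep{wang,he,fan} need no distribution, but
they exchange Gram matrices. Sketching these matrices \citep{yang} shortens the
messages and makes the regret depend on a spectral tail. For multi-armed bandits,
\citet{wang} obtain a horizon-free cost by letting the agents start in isolation. We
use that idea too.

\paragraph{Bandits with bit constraints.} \citet{salgia} treat the fixed action set
$\Ball$. They refine a shared estimate progressively, using $\Oc(d\log(NT))$ bits
per agent, and state a downlink lower bound of the same order. Our algorithm is also
progressive, but in a norm that is unknown and changes over time.
Theorem~\ref{thm:up} shows that no $\log T$ factor is needed in our model, where an
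agent may decode messages with the help of its own observations. \citet{hanna} and
\citet{lau} limit the feedback sent to a central learner in each round or batch, and
leave the downlink free.

\paragraph{Exploration with stochastic contexts.} Exploring through the elliptical
potential without looking at rewards is due to \citet{ruan}, \citet{zanette} and
\citet{zhang}. Trading variance against estimated gaps follows \citet{agarwal} and
\citet{simchi}. Averaging under-regularized ridge estimates goes back to \citet{zdw}.
When $\Dc$ is known, we combine the log-determinant barrier of \citet{foster} with
the estimator of \citet{amani}.

\paragraph{Coding with side information.} Our code is of the type introduced by
\citet{wz}, and used for distributed mean estimation by \citet{mayekar}. In our
setting the two parties agree on the norm only approximately. This resembles
compression with uncertain priors \citep{juba,haramaty}, where deterministic schemes
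have a similar doubly logarithmic overhead. We remove randomness in the manner of
\citet{newman}. The proof of Lemma~\ref{lem:body} uses the PAC-Bayesian margin
argument of \citet{langford}.

\section{LOWER BOUND ON COMMUNICATION COST}\label{sec:low}

The following theorem limits the benefit that any given number of bits can bring.

\begin{theorem}\label{thm:low}
Let $p=d-1$, $b\ge0$ and $T\ge\max\{p^2,\,512\,p\,4^b\}$. Suppose that an algorithm
has expected communication cost at most $bpN$ on every instance. Then there is an
instance satisfying Assumption~\ref{ass} on which
\[
R_T\ge\frac{4^{-b}N\sqrt{pT}}{2304}.
\]
This holds even if $\Dc$ is known, randomness is shared, and messages to the server
are free.
\end{theorem}

\begin{remark}
The condition $T\ge p^2$ serves only to keep $\|\tb_*\|_2\le1$. The instance of
\citet{amani} has $\|\tb_*\|_2^2=d^2/(128T)$, so it needs a condition of the same
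order to satisfy Assumption~\ref{ass}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:low}}

We use an estimation lower bound, proved in Appendix~\ref{app:low}.

\begin{lemma}\label{lem:info}
Let $U$ be uniform on $[s]^p$, and let $Y$ be a random element with
$I(U;Y)\le0.4p$. Let $W$ be a random binary string whose possible values, given $Y$,
form a prefix-free set. Then every $\mathbb Z^p$-valued function $\hat U$ of $(Y,W)$
satisfies
\[
\E\|\hat U-U\|_1\ge p(\log_2s-2)-\E|W|.
\]
\end{lemma}

\paragraph{The construction.} Put $s=\lceil2^{b+3}\rceil$ and
$h=\frac1{2s}\sqrt{p/T}$. Draw $U$ uniformly from $[s]^p$ and let
$\tb_*=(hU_1,\dots,hU_p,\frac12)$. Let $\Dc$ be uniform over the sets
\[
\Xc_{jk}=\{\mathbf e_j,\ (2k+1)h\,\mathbf e_d\},\qquad (j,k)\in[p]\times[s-1],
\]
with the second action repeated if $K>2$. Rewards take values in $\{-1,1\}$.
Assumption~\ref{ass} holds because $\|\tb_*\|_2^2\le p^2/(4T)+1/4$ and $2sh\le1$.
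The two mean rewards in $\Xc_{jk}$ are $hU_j$ and $h(k+\frac12)$. Thus
$\mathbf e_j$ is optimal exactly when $U_j>k$, and every mistake costs at least
$h/2$. It suffices to bound the Bayesian regret $BR_T$, the average of $R_T$ over $U$.

\paragraph{The information available to one agent.} Let $Y^i$ consist of agent $i$'s
decision sets, its private and shared random seeds, and the rewards that each of the
two actions would give it in each round. Only the rewards of the first action depend
on $U$. A sign with mean $\mu$ has relative entropy at most $\mu^2$ nats from a fair
sign. Hence
\[
I(U;Y^i)\le T(sh)^2/\log2\le0.4p .
\]
Let $W^i$ be the string of all bits that agent $i$ reads. Given $Y^i$, everything the
agent does is a function of the bits it has read so far, including the decision to
read another. So the possible values of $W^i$ are prefix-free given $Y^i$. By
assumption, $\sum_i\E|W^i|\le bpN$.

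\paragraph{Reduction from estimation to regret.} Say that agent $i$ \emph{votes} for
$\mathbf e_j$ at $(j,k)$ if it plays $\mathbf e_j$ in at least half of its encounters
with $\Xc_{jk}$. Otherwise it votes for the second action. Let $\hat U_j^i$ be one
plus the number of $k$ at which it votes for $\mathbf e_j$. Since
$U_j=1+|\{k\in[s-1]:U_j>k\}|$, at least $\|\hat U^i-U\|_1$ of its votes go to
suboptimal actions.

The agent meets each set $\bar n=T/(p(s-1))$ times in expectation. By Chebyshev's
inequality, the expected number of sets that it meets fewer than $\bar n/2$ times is
at most
\[
p(s-1)\cdot\frac4{\bar n}=\frac{4p^2(s-1)^2}{T}\le\frac p2 .
\]
A wrong vote at any other set costs at least $(\bar n/4)(h/2)$. By
Lemma~\ref{lem:info} and $\log_2s\ge b+3$,
\[
BR_T\ge\frac{h\bar n}8\sum_{i=1}^N\Big(p(b+1)-\E|W^i|-\frac p2\Big)
\ge\frac{h\bar n\,pN}{16}=\frac{N\sqrt{pT}}{32\,s(s-1)} .
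\]
The theorem follows from $s(s-1)\le72\cdot4^b$. \qed

\section{AN OPTIMAL ALGORITHM FOR UNKNOWN CONTEXT DISTRIBUTIONS}

We now describe \emph{Distributed Reference Refinement} (DisRef). Each agent holds an
estimate of $\tb_*$, called its \emph{reference}, which is improved once per batch.
The server only relays messages.

\subsection{Overview}\label{sec:overview}

\paragraph{A norm that controls regret.} For a vector $\tb$ and an action $\x$ in a
decision set $\Xc$, define
\[
\Delta_{\tb}(\x)=\max_{\x'\in\Xc}\ip{\tb,\x'-\x},\qquad
f_{\tb}(\vb,\Xc)=\max_{\x\in\Xc}\big\{|\ip{\vb,\x}|-\Delta_{\tb}(\x)\big\}.
\]
We omit the subscript when $\tb=\tb_*$. The function $f$ charges an error $\vb$ only
to the extent that it exceeds the gap of an action. As a function of $\vb$,
$f_{\tb}$ is convex and even, and $0\le f_{\tb}(\vb,\Xc)\le\|\vb\|_2$.

Let $\Gamma=32\sqrt{dL}$. For a law $\mathcal P$ on decision sets and $\epsilon>0$,
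define the body
\[
\Bc(\mathcal P,\tb,\epsilon)=\big\{\vb\in\Gamma\Ball:\
\E_{\Xc\sim\mathcal P}f_{\tb}(\vb,\Xc)\le\epsilon\big\}.
\]
It contains $\min\{\epsilon,\Gamma\}\Ball$. Let
$\Bc_\epsilon=\Bc(\Dc,\tb_*,\epsilon)$, and let $\|\cdot\|_{[\epsilon]}$ be the norm
with unit ball $\Bc_\epsilon$. By convexity,
\begin{equation}\label{eq:scale}
\|\vb\|_{[\epsilon]}\le\|\vb\|_{[\epsilon']}\le
\frac{\epsilon}{\epsilon'}\|\vb\|_{[\epsilon]}\qquad\text{for }\epsilon'\le\epsilon .
\end{equation}
We call $\tb$ \emph{$\epsilon$-accurate} if $\|\tb-\tb_*\|_{[\epsilon]}\le1/4$.

\paragraph{Exploration.} The routine $\mathrm{Explore}(\tb,\epsilon,g,n)$ is run for
$n$ rounds by each of $g$ agents, with no communication. Write
$\hat\Delta=\min\{2,\Delta_{\tb}\}$. All ties are broken by fixed rules.

\emph{If $\Dc$ is unknown}, let $J=8L$. Agent $i$ splits the rounds into $J$
\emph{runs} of length $s=n/J$. It starts each run with $\V=\mathbf I/(gJ)$. In each
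round it plays an action that maximizes
\begin{equation}\label{eq:rule}
\min\{1,\|\x\|_{\V^{-1}}^2\}-\hat\Delta(\x)/\alpha,\qquad
\alpha=\frac{s\epsilon}{dL},
\end{equation}
and adds $\x\x^\top$ to $\V$. With sums over all $n$ rounds, it returns
\[
\ub^i=\W_i^{-1}\sum_t\x_t^iy_t^i,\qquad
\W_i=\frac1g\mathbf I+\sum_t\x_t^i\x_t^{i\top}.
\]

\emph{If $\Dc$ is known}, let $J=1$. For a randomized policy $\pi$, let $\E_\pi$
denote expectation over $\Xc\sim\Dc$ and $\x\sim\pi(\Xc)$, and put
$\Lambda(\pi)=L\mathbf I+gn\,\E_\pi[\x\x^\top]$. All $g$ agents follow the same
maximizer $\pi$ of
\begin{equation}\label{eq:logdet}
\log\det\Lambda(\pi)-\frac d\epsilon\,\E_\pi\hat\Delta(\x),
\end{equation}
and agent $i$ returns $\ub^i=g\,\Lambda(\pi)^{-1}\sum_t\x_t^iy_t^i$.

The accuracy that the average of the $\ub^i$ will attain is
\[
\varepsilon(g,n)=\begin{cases}
2^8L\sqrt{d/(gn)}+2^{11}dL^{5/2}/n&\text{if $\Dc$ is unknown},\\
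2^7\sqrt{dL/(gn)}&\text{if $\Dc$ is known}.
\end{cases}
\]

\paragraph{Batches.} Fix an integer $q\ge2$ and let $T_m=Jq^m$ for $m\ge0$. Batch
$m\ge1$ has $T_m$ rounds. Batch $M$ is the one that contains round $T$, and it is cut
off there.

The agents work alone until batch $m_0$. If $q\le N$, then $m_0$ is the largest
$m\ge1$ with $T_m\le T/N$, or $0$ if there is none. If $q>N$, then $m_0=M$ and the
agents never communicate. For $0\le m<M$, the number of cooperating explorers and the
target accuracy are
\[
N_m=\begin{cases}1&m\le m_0,\\ \lceil N\sqrt{T_m/T}\,\rceil&m>m_0,\end{cases}
\qquad\qquad \epsilon_m=\varepsilon(N_m,T_m).
\]
Note that $N_m\le N$ and that $\epsilon_m$ is decreasing.

\paragraph{Messages.} Vectors are sent with $\mathrm{Code}(a,\eta)$, which is
constructed in Lemma~\ref{lem:code}. The sender encodes with its own body. The
receiver decodes with its own body, and uses its current reference as side
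information. If an encoder or decoder cannot complete its task, it outputs a fixed
default. The number of bits sent is therefore deterministic.

\begin{algorithm}[ht]
\caption{DisRef for agent $i$}\label{alg}
\DontPrintSemicolon
\textbf{Input:} $d,K,N,T,q$. \textbf{Initialization:} $\tb_0^i=\mathbf 0$.\;
\For{$m=1,\dots,M-1$}{
\eIf{$m<m_0$}{
Run $\mathrm{Explore}(\tb_{m-1}^i,\epsilon_{m-1},1,T_m)$ and let $\tb_m^i$ be its
output.\;
}{
If $i\le N_m$, run $\mathrm{Explore}(\tb_{m-1}^i,\epsilon_{m-1},N_m,T_m)$ to get
$\ub^i$. Otherwise play greedily for $\tb_{m-1}^i$.\;
Form the body $\Bc(\hat\Dc,\tb_{m-1}^i,\epsilon_{m-1})$, where $\hat\Dc$ is the
empirical law of your decision sets in this batch, or $\Dc$ if it is known. Let
$\eta_m=\epsilon_m/(16\epsilon_{m-1})$.\;
If $2\le i\le N_m$, send $\ub^i$ to agent $1$ with $\mathrm{Code}(N,\eta_m)$.\;
If $i=1$, average $\ub^1$ and the $N_m-1$ decoded vectors, and broadcast the average
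with $\mathrm{Code}(1,\eta_m)$.\;
Let $\tb_m^i$ be the point conveyed by the broadcast.\;
}}
In batch $M$, play greedily for $\tb_{M-1}^i$.\;
\end{algorithm}

\subsection{Theoretical Results for DisRef}

\begin{theorem}\label{thm:up}
Suppose that Assumption~\ref{ass} holds, and let $q\ge2$ be an integer.
Algorithm~\ref{alg} satisfies
\[
R_T=\begin{cases}
\Oc\big(qL\sqrt{dNT}+q\,dNL^{7/2}\big)&\text{if $\Dc$ is unknown},\\
\Oc\big(q\sqrt{dNTL}+qN\big)&\text{if $\Dc$ is known}.
\end{cases}
\]
In both cases its communication cost in bits is always at most
\[
\Oc\Big(\Big(d+\frac{\log\log(NT)}{\log q}\Big)N\log N\Big).
\]
In particular, $q=q_*=\lceil(\log(NT))^{1/d}\rceil$ gives $\Oc(dN\log N)$ bits, with
regret $\Ot(\sqrt{dNT}+dN)$ and $\Ot(\sqrt{dNT}+N)$ respectively.
\end{theorem}

We have $q_*=2$ once $d\ge\log_2\log(NT)$. A term of order $N$ is unavoidable,
because all agents make their first decision without data.

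\begin{corollary}\label{cor}
Let $N\to\infty$ with $L=N^{o(1)}$ and $T\ge d\max\{d,N\}$. Whether or not $\Dc$ is
known, regret $\Ot(\sqrt{dNT})$ is achievable with $\Oc(dN\log N)$ bits, and it
requires at least $(\frac14-o(1))(d-1)N\log_2N$ bits.
\end{corollary}

\begin{proof}
Since $dN\le\sqrt{dNT}$, Theorem~\ref{thm:up} gives the first claim. For the second,
fix $0<c<1/4$. For large $N$, Theorem~\ref{thm:low} applies with $b=c\log_2N$. It
gives regret $\Omega(N^{1/2-2c}\sqrt{dNT})$, and $N^{1/2-2c}$ outgrows every fixed
power of $L$.
\end{proof}

\begin{remark}[Smaller budgets]
For $2\le G\le N$, run DisRef separately in groups of between $G$ and $2G$ agents.
This gives regret $\Ot(N\sqrt{dT/G}+dN)$ with $\Oc(dN\log G)$ bits. So the
exponential decay in Theorem~\ref{thm:low} is the true behavior, up to the constant
in the exponent and logarithmic factors in the regret.
\end{remark}

\begin{remark}[Computation]\label{rem:comp}
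The code of Lemma~\ref{lem:code} comes from the probabilistic method, and we do not
claim that it is efficient. It can be replaced by coordinatewise rounding to
Euclidean error $\Gamma/(16\sqrt{NT})$. This error is at most $1/16$ in each norm
$\|\cdot\|_{[\epsilon_m]}$, which is all that the regret analysis requires. With
$q=2$ and unknown $\Dc$, the result is a polynomial-time algorithm with the same
regret and $\Oc(dN\log N\log(dNT))$ bits.
\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:up}}

The proof rests on four lemmas. They are proved and combined in
Appendix~\ref{app:up}. Let $\delta=e^{-L}\le(dKNT)^{-4}$. The first lemma says that
an accurate reference gets the gaps nearly right.

\begin{lemma}[Gaps]\label{lem:gap}
Let $\tb$ be $\epsilon$-accurate and put $\zeta(\Xc)=f(4(\tb-\tb_*),\Xc)$. Then
$\E_\Dc\zeta\le\epsilon$, and for all $\x\in\Xc$,
\[
\Delta_{\tb}(\x)\le2\Delta(\x)+\zeta(\Xc),\qquad
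\Delta(\x)\le2\Delta_{\tb}(\x)+\zeta(\Xc).
\]
Both inequalities also hold with $\hat\Delta$ in place of $\Delta_{\tb}$. In
particular, greedy play for $\tb$ has expected regret at most $\epsilon$ per round.
\end{lemma}

\begin{lemma}[Exploration]\label{lem:explore}
Let $g\le N$, let $n\le T$ be a multiple of $J$, and suppose that
$\epsilon':=\varepsilon(g,n)\le\epsilon$. Let $g$ agents run
$\mathrm{Explore}(\tb,\epsilon,g,n)$ with a fixed $\epsilon$-accurate $\tb$. Then
each has expected regret at most $3n\epsilon$. Moreover, with probability at least
$1-10dKN^2T\delta$, the outputs and their average $\bar\ub$ satisfy
\[
\|\bar\ub-\tb_*\|_{[\epsilon']}\le\frac18,\qquad
\max_{i\in[g]}\|\ub^i-\tb_*\|_{[\epsilon']}\le\frac g8 .
\]
\end{lemma}

The difficulty here is that averaging does not reduce bias, so the regularizer must
be as small as $1/g$. A single agent that has not seen some direction could then
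spoil the bound for the average. Independent runs prevent this. Outside one common
family of decision sets, of probability $\Ot(d/n)$, every agent covers a given set in
at least half of its runs with high probability.

Set $\kappa=626$. Call two bodies \emph{equivalent} if each is contained in $\kappa$
times the other.

\begin{lemma}[Empirical bodies]\label{lem:body}
Let $\hat\Dc$ be the empirical law of $n$ independent draws from $\Dc$, where
$2\le n\le T$, and let $\epsilon\ge2^{11}dL^{5/2}/n$. With probability at least
$1-2T\delta$, the body $\Bc(\hat\Dc,\tb,\epsilon)$ is equivalent to $\Bc_\epsilon$
for every $\epsilon$-accurate $\tb$. With $\Dc$ in place of $\hat\Dc$, the conclusion
holds for all $\epsilon>0$.
\end{lemma}

\begin{lemma}[Coding in an approximately known norm]\label{lem:code}
Let $r=\Gamma/\sqrt{NT}$ and $r'=N\Gamma$. For $a\ge1\ge\eta>0$ there is a
deterministic code $\mathrm{Code}(a,\eta)$, with messages of a fixed length
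$\Oc(d\log(2a/\eta)+\log\log(NT))$, that has the following property for every body
$\Bc$.

Suppose that the sender holds $\ub\in r'\Ball$ and a body $\Bc'$ equivalent to $\Bc$,
with $r\Ball\subseteq\Bc'\subseteq r'\Ball$. Then it produces a message and a point
$\ub'\in\ub+\eta\Bc$. Every receiver that holds a body equivalent to $\Bc$ and a
point $\z\in\ub+a\Bc$ recovers $\ub'$ from the message.
\end{lemma}

By induction, all references are $\epsilon_m$-accurate after batch $m$, and the
regret bound follows by summing over batches. By \eqref{eq:scale}, the broadcast in
batch $m$ costs about $d\log(\epsilon_{m-1}/\epsilon_m)$ bits per agent. These costs
telescope. Communication starts near round $T/N$, and from then on $\epsilon_m$ falls
by a factor that is only polynomial in $N$. This gives $\Oc(d\log N)$ bits per agent.
An upload also costs about $d\log N$ bits, and there are only $\Oc(N)$ uploads in
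total.

\section{CONCLUSION}

We showed that the centralized regret rate for distributed linear bandits with
stochastic contexts costs $\Theta(dN\log N)$ bits in the range of
Corollary~\ref{cor}. Neither a longer horizon nor ignorance of the context
distribution raises this order. Three questions remain. We do not know the leading
constant. We do not know whether the additive regret term $\Ot(dN)$ is necessary at
this budget when $\Dc$ is unknown. Finally, it would be useful to have an efficient
code that removes the extra logarithm in Remark~\ref{rem:comp}.

\appendix

\section{PROOF OF LEMMA~\ref{lem:info}}\label{app:low}

Kraft's inequality gives $I(U;W\mid Y)\le H(W\mid Y)\le\E|W|$. By the chain rule,
\[
H(U\mid Y,W)\ge p\log_2s-0.4p-\E|W| .
\]
The function $k\mapsto3^{-p}2^{-\|k\|_1}$ is a probability mass function on
$\mathbb Z^p$. Entropy is at most cross-entropy, so
\[
H(U\mid Y,W)\le H(U-\hat U)\le p\log_23+\E\|U-\hat U\|_1 .
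\]
The two displays and $\log_23+0.4<2$ prove the lemma. \qed

\section{PROOF OF THEOREM~\ref{thm:up}}\label{app:up}

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $\vb=\tb-\tb_*$. Since $4\vb\in\Bc_\epsilon$, we have $\E_\Dc\zeta\le\epsilon$.
By the definition of $\zeta$, every $\x\in\Xc$ satisfies
$|\ip{\vb,\x}|\le(\Delta(\x)+\zeta)/4$. Hence
\[
\max_{\x\in\Xc}\ip{\tb,\x}-\max_{\x\in\Xc}\ip{\tb_*,\x}
=\max_{\x\in\Xc}\{\ip{\vb,\x}-\Delta(\x)\}\in[-\zeta/4,\zeta/4].
\]
The difference $\Delta_{\tb}(\x)-\Delta(\x)$ equals this quantity minus
$\ip{\vb,\x}$. So $|\Delta_{\tb}(\x)-\Delta(\x)|\le\Delta(\x)/4+\zeta/2$, which
implies both inequalities. They survive truncation of $\Delta_{\tb}$ at $2$ because
$\Delta\le2$. \qed

\subsection{Proof of Lemma~\ref{lem:explore}}

Let $\beta=4\sqrt L$, so that $\Gamma=8\beta\sqrt d$. Consider the $g+1$ random
vectors
\[
\mathcal V=\{\bar\ub-\tb_*\}\cup\{(\ub^i-\tb_*)/g:\ i\in[g]\}.
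\]
We must show that $8\vb\in\Bc_{\epsilon'}$ for each $\vb\in\mathcal V$. Put
\[
(\gamma,\nu)=\begin{cases}
\big(64L\sqrt{d/(gn)},\ 64dL^2/n\big)&\text{if $\Dc$ is unknown},\\
\big(32\sqrt{dL/(gn)},\ 0\big)&\text{if $\Dc$ is known}.
\end{cases}
\]
In both cases $\epsilon'=4\gamma+8\beta\nu$.

We will construct nonnegative, possibly random functions $\sigma(\x)$ and
$\omega(\Xc)$. We will also construct a nonrandom family of \emph{rare} decision
sets, of $\Dc$-measure at most $\nu$. They will have the following properties.
\begin{enumerate}
\item[(a)] For each fixed $\x\in\Ball$ we have $\sigma(\x)\le1$, and each
$\vb\in\mathcal V$ satisfies $|\ip{\vb,\x}|\le\beta\sigma(\x)$ with probability at
least $1-2\delta$.
\item[(b)] For each fixed $\Xc$ that is not rare, with probability at least
$1-g\delta$,
\[
8\beta\sigma(\x)\le\gamma\sqrt{\omega(\Xc)+\hat\Delta(\x)/\epsilon}
\qquad\text{for all }\x\in\Xc .
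\]
\item[(c)] With probability at least $1-NT\delta$, we have $\E_\Dc\,\omega\le4$.
\item[(d)] Each agent satisfies $\E\sum_t\hat\Delta(\x_t^i)\le n\epsilon$.
\end{enumerate}

\paragraph{Step 1: the four properties imply the lemma.} The regret bound follows
from (d) and Lemma~\ref{lem:gap}. Applying (a) to $\mathbf e_1,\dots,\mathbf e_d$
gives $\|8\vb\|_2\le\Gamma$ for all $\vb\in\mathcal V$, except with probability
$4dN\delta$.

Call $\Xc$ \emph{unlucky} if the bound on $|\ip{\vb,\x}|$ in (a) fails for some
$\x\in\Xc$ and $\vb\in\mathcal V$, or if $\Xc$ is not rare and the bound in (b)
fails. A fixed $\Xc$ is unlucky with probability at most
$(2K(g+1)+g)\delta\le5KN\delta$. By Fubini's theorem and Markov's inequality, the
unlucky sets have $\Dc$-measure at most $1/(NT)$, except with probability
$5KN^2T\delta$. Together with (c), the failure probabilities add up to at most
$10dKN^2T\delta$.

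Assume that none of these failures occurs, and fix $\vb\in\mathcal V$. We bound
$\E_\Dc f(8\vb,\Xc)$ in three parts. The unlucky sets contribute at most
$\Gamma/(NT)\le\gamma$. The remaining rare sets contribute at most $8\beta\nu$, by
(a). On every other set, (a), (b), the inequality $\sqrt z\le(1+z)/2$ and
Lemma~\ref{lem:gap} give
\[
8|\ip{\vb,\x}|\le\frac\gamma2\Big(1+\omega(\Xc)+\frac{\zeta(\Xc)}\epsilon\Big)
+\frac\gamma\epsilon\Delta(\x).
\]
Since $\gamma\le\epsilon$, these sets contribute at most
$\frac\gamma2(1+4+1)=3\gamma$. The total is $4\gamma+8\beta\nu=\epsilon'$, as
required.

\paragraph{Step 2: one run when $\Dc$ is unknown.} Let $w(\V,\Xc)$ be the maximum of
\eqref{eq:rule} over $\Xc$, and let $\bar w(\V)=\E_\Dc w(\V,\Xc)$. The greedy action
has $\hat\Delta=0$, so $w\in[0,1]$. Let $\V_1,\dots,\V_{s+1}$ be the successive
matrices of a run. The elliptical potential lemma \citep[Lemma 11]{abbasi} states
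that
$\sum_{t\le s}\min\{1,\|\x_t\|^2_{\V_t^{-1}}\}\le2\log(\det\V_{s+1}/\det\V_1)$.
Therefore
\begin{equation}\label{eq:pot}
\sum_{t=1}^s\big(w(\V_t,\Xc_t)+\hat\Delta(\x_t)/\alpha\big)
\le2d\log(1+gn)\le dL .
\end{equation}
In particular $\sum_t\hat\Delta(\x_t)\le\alpha dL=s\epsilon$, which proves (d).

The sequence $\bar w(\V_t)$ is nonincreasing, and $\Xc_t$ is independent of $\V_t$.
Taking expectations in \eqref{eq:pot} thus gives
\begin{equation}\label{eq:mean}
\E\,\bar w(\V_{s+1})\le dL/s .
\end{equation}
Since $e^{-z}\le1-z/2$ on $[0,1]$, the variable
$\exp\sum_t(\frac12\bar w(\V_t)-w(\V_t,\Xc_t))$ has mean at most one. By Markov's
inequality and \eqref{eq:pot}, with probability at least $1-\delta$,
\begin{equation}\label{eq:whp}
\bar w(\V_{s+1})\le2(dL+L)/s\le4dL/s .
\end{equation}

Say that the run \emph{covers} $\Xc$ if $w(\V_{s+1},\Xc)<1/2$. From
$\epsilon\ge2^{11}dL^{5/2}/n$ we get $\alpha\ge4$, so $\hat\Delta/\alpha\le1/2$. On a
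covered set we therefore have $\min\{1,\|\x\|^2_{\V_{s+1}^{-1}}\}<1$ for every action,
and hence
\begin{equation}\label{eq:cover}
\|\x\|^2_{\V_{s+1}^{-1}}\le w(\V_{s+1},\Xc)+\hat\Delta(\x)/\alpha
\qquad\text{for all }\x\in\Xc .
\end{equation}

Call $\Xc$ rare if a run fails to cover it with probability greater than $1/4$. All
$gJ$ runs are independent and identically distributed, so this notion is the same for
all agents. A rare set has $\E\,w(\V_{s+1},\Xc)\ge1/8$. By \eqref{eq:mean}, the rare
sets have measure at most $8dL/s=\nu$.

\paragraph{Step 3: combining the runs.} Let $\V_{ij}$ be the final matrix of run $j$
of agent $i$, so that $\W_i=\sum_j\V_{ij}$. Define
\[
\sigma(\x)^2=\frac1{g^2}\sum_{i=1}^g\|\x\|^2_{\W_i^{-1}},\qquad
\omega(\Xc)=\frac{s}{dL}\cdot\frac1{gJ}\sum_{i,j}w(\V_{ij},\Xc).
\]
Property (c) follows from \eqref{eq:whp} and $gJ\le NT$.

For (b), fix a set $\Xc$ that is not rare. Let $S_i$ be the set of runs of agent $i$
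that cover it. By Hoeffding's inequality, $|S_i|\ge J/2$ for all $i$, except with
probability $ge^{-J/8}=g\delta$. In that case, operator convexity of the inverse gives
\[
\W_i^{-1}\preceq\Big(\sum_{j\in S_i}\V_{ij}\Big)^{-1}
\preceq\frac1{|S_i|^2}\sum_{j\in S_i}\V_{ij}^{-1}
\preceq\frac4{J^2}\sum_{j\in S_i}\V_{ij}^{-1}.
\]
With \eqref{eq:cover}, this yields
$\sigma(\x)^2\le\frac{4dL}{gn}(\omega(\Xc)+\hat\Delta(\x)/\epsilon)$, which is (b).

For (a), note first that $\W_i\succeq\mathbf I/g$ implies $\sigma(\x)\le1$. With
$\xi_t^i=y_t^i-\ip{\tb_*,\x_t^i}$ we have
\begin{equation}\label{eq:ridge}
\frac1g\ip{\ub^i-\tb_*,\x}=\frac1g\sum_t\x^\top\W_i^{-1}\x_t^i\,\xi_t^i
-\frac1{g^2}\x^\top\W_i^{-1}\tb_* .
\end{equation}
Each $\ip{\vb,\x}$ is the sum of \eqref{eq:ridge} over one agent or over all agents.
The bias terms add up in absolute value to at most
$g^{-3/2}\sum_i\|\x\|_{\W_i^{-1}}\le\sigma(\x)$.

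Now condition on all decision sets. These determine the actions, because
\eqref{eq:rule} ignores the rewards. The $\xi_t^i$ are then independent and centered,
and each lies in an interval of length two. Their squared coefficients sum to at most
$\sigma(\x)^2$. By Hoeffding's inequality, the noise term is at most
$\sqrt{2L}\,\sigma(\x)$ in absolute value, except with probability $2\delta$. Since
$1+\sqrt{2L}\le\beta$, property (a) holds.

\paragraph{Step 4: known $\Dc$.} Randomized policies form a convex, weak-$*$ compact
subset of $L^\infty(\Dc)^K$, on which \eqref{eq:logdet} is continuous. So a maximizer
$\pi$ exists. Let $\Lambda=\Lambda(\pi)$, declare no set rare, and put
\[
\sigma(\x)=\|\x\|_{\Lambda^{-1}},\qquad
\psi(\x)=\frac{gn}d\sigma(\x)^2-\frac{\hat\Delta(\x)}\epsilon,\qquad
\omega(\Xc)=\max_{\x\in\Xc}\psi(\x)\ge0 .
\]
Property (b) holds by definition. First-order optimality says that
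$\E_{\pi'}\psi\le\E_\pi\psi$ for every policy $\pi'$. Also
$gn\,\E_\pi\sigma(\x)^2=\operatorname{tr}(\mathbf I-L\Lambda^{-1})\le d$. Choosing
$\pi'$ to maximize $\psi$ gives $\E_\Dc\,\omega+\E_\pi\hat\Delta/\epsilon\le1$. This
proves (c) and (d).

For (a), $\Lambda\succeq L\mathbf I$ gives $\sigma(\x)\le1$. The $gn$ variables
$\x^\top\Lambda^{-1}\x_t^iy_t^i$ are independent and bounded in absolute value by
$\sigma(\x)/\sqrt L$. Their second moments sum to at most $\sigma(\x)^2$. By
Bernstein's inequality, the sum of any fixed subfamily is within
$(\sqrt2+\frac43)\sqrt L\,\sigma(\x)$ of its mean, except with probability $2\delta$.
Each $\ip{\vb,\x}$ is such a sum minus a constant. Its mean is
$-L\x^\top\Lambda^{-1}\tb_*$, or $1/g$ times this, so it is at most
$\sqrt L\,\sigma(\x)$ in absolute value. Since $\sqrt2+\frac43+1<4$, property (a)
holds. \qed

\subsection{Proof of Lemma~\ref{lem:body}}

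\paragraph{A uniform comparison.} We first show that, with probability at least
$1-2T\delta$, both pairs $(P,Q)=(\Dc,\hat\Dc)$ and $(P,Q)=(\hat\Dc,\Dc)$ satisfy
\begin{equation}\label{eq:unif}
\E_Pf(\vb,\Xc)\le24\,\E_Qf(\vb,\Xc)+\epsilon\qquad\text{for all }\vb\in\Gamma\Ball .
\end{equation}

A Bernoulli variable $Z$ with mean $\mu$ has $\E e^{-Z}\le e^{-\mu/2}$ and
$\E e^{Z/2}\le e^{\mu}$. So, for either pair, every fixed family $E$ of decision sets
satisfies
\[
\E\exp\big(n(\tfrac12P(E)-Q(E))\big)\le1 .
\]
Fix a level $\tau>0$. Let $E_{\ub}=\{\Xc:f(\ub,\Xc)>2\tau\}$ and
$\varsigma^2=\tau^2/(2L)$. Integrate the last display, with $E=E_{\ub}$, over
$\ub\sim\mu_0=\mathcal N(\mathbf 0,(\varsigma^2+\Gamma^2/d)\mathbf I)$. Then apply
Markov's inequality and the Donsker--Varadhan inequality
$\E_\mu\phi\le\mathrm{KL}(\mu\|\mu_0)+\log\E_{\mu_0}e^\phi$. With probability at
least $1-\delta$, all laws $\mu$ satisfy
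\begin{equation}\label{eq:pac}
\tfrac12\E_{\ub\sim\mu}P(E_{\ub})\le\E_{\ub\sim\mu}Q(E_{\ub})
+\frac{\mathrm{KL}(\mu\|\mu_0)+L}n .
\end{equation}

For $\vb\in\Gamma\Ball$, take $\mu=\mathcal N(\vb,\varsigma^2\mathbf I)$. The formula
for the divergence between Gaussians gives
\[
\mathrm{KL}(\mu\|\mu_0)\le k(\tau):=
\frac d2\log\Big(1+\frac{2L\Gamma^2}{d\tau^2}\Big).
\]
For each $\Xc$ we have
$|f(\ub,\Xc)-f(\vb,\Xc)|\le\max_{\x\in\Xc}|\ip{\ub-\vb,\x}|$. The right side exceeds
$\tau$ with $\mu$-probability at most $2K\delta\le1/(2n)$. Writing $f$ for
$f(\vb,\Xc)$, we deduce from \eqref{eq:pac} that
\begin{equation}\label{eq:level}
P(f>3\tau)\le4\,Q(f>\tau)+4(k(\tau)+2L)/n .
\end{equation}

Take a union bound over both pairs and over the levels $\tau_j=\Gamma2^{-j}$ with
$1\le j\le\lceil\log_2n\rceil$. There are at most $T$ levels. Since
$0\le f\le\Gamma$,
\[
f\le\frac{3\Gamma}n+\sum_j3\tau_j\mathbf 1\{f>3\tau_j\},\qquad
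\sum_j\tau_j\mathbf 1\{f>\tau_j\}\le2f .
\]
Since $k$ is decreasing,
$\sum_j\tau_jk(\tau_j)\le2\int_0^\infty k(\tau)\,d\tau=\pi\Gamma\sqrt{2dL}$.
Combining these facts with \eqref{eq:level} gives
\[
\E_Pf\le24\,\E_Qf+\frac\Gamma n\big(3+12\pi\sqrt{2dL}+24L\big)
\le24\,\E_Qf+\frac{2^{12}dL^{3/2}}n .
\]
The last term is at most $\epsilon$, which proves \eqref{eq:unif}. If $\hat\Dc$ is
replaced by $\Dc$, then \eqref{eq:unif} is trivial for every $\epsilon$.

\paragraph{The two inclusions.} Assume \eqref{eq:unif}, and let $\tb$ be
$\epsilon$-accurate. Lemma~\ref{lem:gap} implies
\[
f_{\tb}(\vb/2,\Xc)\le\tfrac12\big(f(\vb,\Xc)+\zeta(\Xc)\big),\qquad
f(\vb/2,\Xc)\le\tfrac12\big(f_{\tb}(\vb,\Xc)+\zeta(\Xc)\big).
\]
Applying \eqref{eq:unif} to $4(\tb-\tb_*)$ gives $\E_{\hat\Dc}\zeta\le25\epsilon$.

If $\vb\in\Bc_\epsilon$, then $\E_{\hat\Dc}f(\vb,\Xc)\le25\epsilon$, and so
$\E_{\hat\Dc}f_{\tb}(\vb/2,\Xc)\le25\epsilon$. By convexity,
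$\vb/50\in\Bc(\hat\Dc,\tb,\epsilon)$. Conversely, if
$\vb\in\Bc(\hat\Dc,\tb,\epsilon)$, then $\E_{\hat\Dc}f(\vb/2,\Xc)\le13\epsilon$, and
so $\E_\Dc f(\vb/2,\Xc)\le313\epsilon$. By convexity, $\vb/626\in\Bc_\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:code}}

Let $\rho=3\kappa^4a/\eta$ and $r_0=\eta r/\kappa$. We construct a list of finite
sets $S_1,\dots,S_\ell\subset\mathbb R^d$ with the following property.
\begin{itemize}
\item[($\star$)] For every $\ub\in r'\Ball$ and every body $A$ with
$r_0\Ball\subseteq A\subseteq r'\Ball$, some $S_j$ meets $\ub+\rho A$ in exactly one
point, and that point lies in $\ub+A$.
\end{itemize}

\paragraph{The code.} The sender applies ($\star$) with
$A=(\eta/\kappa)\Bc'\subseteq\eta\Bc$. It sends the index $j$, and $\ub'$ is the
isolated point. A receiver with body $\Bc''$ looks for points of $S_j$ in
$\z+2\kappa a\Bc''$. By equivalence,
\[
\ub'\in\z+2a\Bc\subseteq\z+2\kappa a\Bc''\subseteq\ub+3\kappa^2a\Bc
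\subseteq\ub+\rho A .
\]
So the receiver finds $\ub'$ and no other point.

\paragraph{Reduction to finitely many bodies.} Let $\mathcal G\subset r'\Ball$ be a
Euclidean $(r_0/4)$-net of $r'\Ball$ with $|\mathcal G|\le(9r'/r_0)^d$. Let
$\mathcal F$ be the family of pairs $(\mathbf c,C)$ in which $\mathbf c\in\mathcal G$,
the set $C$ is the symmetric convex hull of at most $9^d$ points of $\mathcal G$, and
$C\supseteq(r_0/2)\Ball$. Then $|\mathcal F|\le|\mathcal G|^{9^d+1}$.

Given $(\ub,A)$, choose a $\frac14$-net of $A$, in the norm whose unit ball is $A$,
with at most $9^d$ points. Round these points to $\mathcal G$, and let $C$ be the
symmetric convex hull of the rounded points. Round $\ub$ to $\mathbf c\in\mathcal G$.
Rounding moves a point by an element of $A/4$. Hence $C\subseteq\frac54A$ and
$A\subseteq C+\frac12A$. Comparing support functions in the second inclusion gives
$\frac12A\subseteq C$. Thus $(\mathbf c,C)\in\mathcal F$, and
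\[
\mathbf c+\tfrac12C\subseteq\ub+A\subseteq\ub+\rho A\subseteq\mathbf c+3\rho C .
\]
Say that a set \emph{serves} $(\mathbf c,C)$ if it has exactly one point in
$\mathbf c+3\rho C$, and that point lies in $\mathbf c+\frac12C$. For ($\star$), it
suffices that every pair in $\mathcal F$ be served by some $S_j$.

\paragraph{Choice of the list.} The volumes of the sets $C$ differ by a factor of at
most $(2r'/r_0)^d$. So there is a set $\mathcal I$ of at most $d\log_2(2r'/r_0)+2$
powers of two such that each $C$ satisfies
$\lambda\operatorname{vol}(3\rho C)\in[\frac12,1]$ for some $\lambda\in\mathcal I$.

Let $S$ be a Poisson point process on $4\rho r'\Ball$ whose intensity is drawn
uniformly from $\mathcal I$. It serves a given pair with probability at least
\[
\frac1{|\mathcal I|}\,\lambda\operatorname{vol}(\tfrac12C)\,
e^{-\lambda\operatorname{vol}(3\rho C)}\ \ge\
p_0:=\frac{(6\rho)^{-d}}{2e|\mathcal I|}.
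\]
Take $\ell=\lceil p_0^{-1}\log|\mathcal F|\rceil+1$ independent copies of $S$. The
probability that some pair is not served is at most $|\mathcal F|e^{-p_0\ell}<1$. So a
list with property ($\star$) exists, and we fix one in advance. Since
$r'/r=N\sqrt{NT}$, the message length is
\[
\lceil\log_2\ell\rceil=\Oc\big(d\log\rho+\log\log(r'/r_0)\big)
=\Oc\big(d\log(2a/\eta)+\log\log(NT)\big).
\]
This proves the lemma. \qed

\subsection{Completing the proof of Theorem~\ref{thm:up}}

\paragraph{Accuracy of the references.} For $0\le m<M$, let $\mathcal E_m$ be the
event that all $\tb_m^i$ are $\epsilon_m$-accurate and, if $m\ge m_0$, all equal. The
event $\mathcal E_0$ holds because $\min\{\epsilon_0,\Gamma\}\ge4$.

Let $1\le m<M$, and condition on a history before batch $m$ in which
$\mathcal E_{m-1}$ holds. Agents that explore together share a reference, since
$N_m>1$ only when $m-1\ge m_0$. Also $T_m<T$ and $\epsilon_m\le\epsilon_{m-1}$. So
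Lemmas~\ref{lem:explore} and~\ref{lem:body} apply with $\epsilon=\epsilon_{m-1}$,
$g=N_m$ and $n=T_m$. Each is used at most $N$ times in the batch. Suppose that all
their conclusions hold. If $m<m_0$, then $\mathcal E_m$ follows at once.

Now let $m\ge m_0$. We check the hypotheses of Lemma~\ref{lem:code} with
$\Bc=\Bc_{\epsilon_{m-1}}$. Every agent's body is equivalent to $\Bc$. It lies between
$r\Ball$ and $r'\Ball$, because $\epsilon_{m-1}\ge\epsilon_m\ge\Gamma/\sqrt{NT}$. For
the uploads, Lemma~\ref{lem:explore} and \eqref{eq:scale} give
\[
\|\ub^i-\tb_{m-1}^1\|_{[\epsilon_{m-1}]}\le\frac N8+\frac14\le N,\qquad
\|\ub^i\|_2\le1+\frac{N\Gamma}8\le r' .
\]
So agent $1$ decodes each upload with error at most $\eta_m$ in
$\|\cdot\|_{[\epsilon_{m-1}]}$. By \eqref{eq:scale}, the error is at most $1/16$ in
$\|\cdot\|_{[\epsilon_m]}$. The average $\tilde\ub$ formed by agent $1$ therefore
satisfies $\|\tilde\ub-\tb_*\|_{[\epsilon_m]}\le\frac18+\frac1{16}=\frac3{16}$.

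It follows that $\tilde\ub\in r'\Ball$ and that
$\|\tilde\ub-\tb_{m-1}^i\|_{[\epsilon_{m-1}]}\le\frac3{16}+\frac14\le1$ for every
$i$. So all agents recover the same point from the broadcast. This point is within
$\frac3{16}+\frac1{16}=\frac14$ of $\tb_*$ in $\|\cdot\|_{[\epsilon_m]}$, and
$\mathcal E_m$ holds.

There are at most $T$ batches. The probability that some $\mathcal E_m$ fails is
therefore at most $NT(10dKN^2T+2T)\delta\le1/(NT)$. Failures add at most $2$ to $R_T$.

\paragraph{Regret.} Let $\tilde T_m=\min\{T_m,T\}$. The first batch costs at most
$2NJq$. In a later batch $m$, on the event $\mathcal E_{m-1}$,
Lemmas~\ref{lem:gap} and~\ref{lem:explore} bound the conditional expected regret of
each agent by $3\tilde T_m\epsilon_{m-1}$. Hence
\begin{equation}\label{eq:reg}
R_T\le2+2NJq+3N\sum_{m=2}^M\tilde T_m\epsilon_{m-1}.
\end{equation}

We claim that
\begin{equation}\label{eq:sum}
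\sum_{m=2}^M\frac{\tilde T_m}{\sqrt{N_{m-1}T_{m-1}}}=\Oc\big(q\sqrt{T/N}\big).
\end{equation}
For $2\le m\le\min\{m_0+1,M\}$, the summand is at most $(q\tilde T_m)^{1/2}$. In this
range $\tilde T_m\le qT/N$: if $q\le N$ this is because $T_{m-1}\le T/N$, and if
$q>N$ it is trivial. The $\tilde T_m$ grow geometrically, except possibly for the last
one, so these summands total $\Oc(q\sqrt{T/N})$. For $m>m_0+1$, the summand is at most
\[
q\sqrt{T_{m-1}/N_{m-1}}\le q\sqrt{T/N}\,(T_{m-1}/T)^{1/4}.
\]
These bounds form a geometric series with $T_{m-1}<T$, which proves \eqref{eq:sum}.

If $\Dc$ is known, \eqref{eq:reg} and \eqref{eq:sum} give
$R_T=\Oc(q\sqrt{dNTL}+qN)$. If $\Dc$ is unknown, the first term of $\varepsilon$
contributes $\Oc(qL\sqrt{dNT})$. The second contributes $\Oc(q\,dNL^{5/2})$ in each of
the $M=\Oc(L)$ batches. This proves both regret bounds.

\paragraph{Communication cost.} Nothing is sent if $q>N$, so let $q\le N$. Messages
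are sent in the batches $m$ with $\max\{m_0,1\}\le m<M$. These batches have $T_m<T$,
while $T_{m_0+1}>T/N$. So there are at most $2+\log N/\log q\le3\log N/\log q$ of
them.

We have $\epsilon_{m-1}/\epsilon_m\le q\sqrt{N_m/N_{m-1}}$. The product of these
ratios over all communicating batches is therefore at most $N^{7/2}$, and so
\[
\sum_m\log(2/\eta_m)=\Oc(\log N).
\]
Each broadcast uses $N$ links. By Lemma~\ref{lem:code}, all broadcasts together cost
\[
\Oc\Big(dN\log N+N\,\frac{\log N}{\log q}\,\log\log(NT)\Big)\ \text{bits}.
\]

The number of uploads is $\sum_m(N_m-1)\le N\sum_{1\le m<M}\sqrt{T_m/T}=\Oc(N)$. Each
uses two links and has $\Oc(d\log N+\log\log(NT))$ bits. Since $q\le N$, the uploads
obey the same total bound as the broadcasts.

Finally, $q=q_*$ satisfies $\log\log(NT)/\log q\le d$ and $2\le q\le2\sqrt L$. This
gives the last statement of the theorem. \qed

\end{document}
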